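# Exact Conditions for Directional Differentiability of Perturbed Variational Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the stationary points of a smooth, finitely constrained variational inequality form a nonempty and directionally differentiable set near a given stationary point, for every perturbation of the function and the constraints. For $C^2$ perturbations, this happens exactly when the multipliers form a polytope, a determinant condition holds at its vertices, and a definiteness condition holds inside its edges. For $C^3$ perturbations, the first-order error along a ray is then $O(t^{3/2})$ and the diameter of the set is $O(t^2)$. Both exponents are sharp, and we identify the problems for which the error $t^{3/2}$ occurs. We also find the exact condition under the weaker smoothness assumed by Qiu and Magnanti, who asked whether their hypothesis of a unique multiplier can be relaxed. For that class of perturbations it cannot, unless the critical cone is zero.

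**Key Words.** Variational inequalities, Directional differentiability, Nonunique multipliers, Coherent orientation.

## 1. Introduction

This paper concerns the problem

$$\text{VI:}\qquad \text{find } x\in\Omega \text{ with } F(x)^T(x'-x)\ge 0 \text{ for all } x'\in\Omega,$$

where $\Omega=\{x\in\mathbb R^n \mid g_i(x)=0 \text{ for } i\in E,\ g_i(x)\ge0 \text{ for } i\notin E\}$ and $E\subseteq\{1,\dots,m\}$. When $F$ and $g$ are perturbed, a stationary point may split into many. Qiu and Magnanti [1987] proposed calling the resulting set directionally differentiable if all its points leave the original one with the same velocity. They proved this property assuming a unique Lagrange multiplier (the strict Mangasarian–Fromovitz condition, SMFCQ) and the strong second order condition, and they asked whether SMFCQ could be relaxed. Our aim is to find how far both hypotheses can be weakened.

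Several sufficient conditions allow nonunique multipliers. For nonlinear programs, Kojima [1980] obtained a unique continuous solution under the Mangasarian–Fromovitz constraint qualification (MFCQ) and the strong second order condition at every multiplier. Robinson [1982] showed that this solution need not be Lipschitz. It is nevertheless directionally differentiable when the data are twice continuously differentiable (see Shapiro [1988], Dempe [1993], and Ralph and Dempe [1995]). For variational inequalities, Kyparisis [1990] replaced uniqueness of the multiplier by a constant rank assumption. Under constant rank, definiteness can in turn be replaced by coherent orientation, a determinant condition descended from Robinson [1980] (see Luo, Pang and Ralph [1996]).

Other work has developed the set-valued theory. Kyparisis [1992] extended the results of Qiu and Magnanti, Gowda and Pang [1994] obtained existence from degree theory, and Shapiro [2005] studied differentiability through gap functions. Gfrerer and Mordukhovich [2019] computed graphical derivatives and gave criteria for isolated calmness under weak constraint qualifications. For strongly monotone problems with a fixed convex term, Christof and Wachsmuth [2020] showed that directional differentiability is equivalent to second-order epi-differentiability of that term. We know of no earlier necessary and sufficient condition for differentiability under all perturbations of the function and the constraints.

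We give such conditions at a stationary point of any problem with $C^\infty$ data. Each consists of MFCQ, coherent orientation at every vertex of the multiplier polytope, and one requirement on every edge $e$ of that polytope. Let $H(u)$ be the Jacobian of the Lagrangian map at the multiplier $u$, and let $T_e$ be the common null space of the constraint gradients used along $e$.

| Property demanded of the stationary set | Exact requirement on each edge |
|---|---|
| Directionally differentiable for all $C^2$ perturbations | $H(u)$ positive definite on $T_e$ along the open edge |
| The same, with error $O(t^2)$, for all $C^3$ perturbations | $H(u)$ positive definite on $T_e$ along the closed edge |
| Directionally differentiable for all perturbations with the smoothness of Qiu and Magnanti | $T_e=\{0\}$ |

If the first property holds and the second fails, the worst-case error for $C^3$ perturbations has order exactly $t^{3/2}$. The first property implies neither constant rank, nor the second order condition, nor uniqueness of the perturbed solution. Necessity always refers to a whole class of perturbations; a particular perturbation may behave better.

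Section 2 introduces the conditions and proves existence and a Lipschitz estimate. Section 3 proves the three characterizations and gives examples. Section 4 specializes them to optimization.

## 2. Conditions on the multiplier polytope

Throughout, $F$ and $g$ are $C^\infty$ near the stationary point $x^*=0$. We discard nonbinding constraints, so $g(0)=0$.

For $\lambda,\gamma\in\mathbb R^m$, we write $\lambda\perp\gamma$ if $\gamma_i=0$ for $i\in E$, and $\lambda_i\ge0$, $\gamma_i\ge0$, $\lambda_i\gamma_i=0$ for $i\notin E$. Any two such pairs satisfy $(\lambda_i-\lambda_i')(\gamma_i-\gamma_i')\le0$ for every $i$.

**Definition 2.1.** A *perturbation* is a pair $F(x,\varepsilon)$, $g(x,\varepsilon)$, with $\varepsilon\in\mathbb R^k$, that equals the given data at $\varepsilon=0$, and for which $F$, $g$ and $\nabla_xg$ are continuous near $(0,0)$ and differentiable at $(0,0)$. It is a $C^r$ *perturbation* if $g$ is $C^r$ and $F$ is $C^{r-1}$. A pair $(x,\lambda)$ is *stationary* at $\varepsilon$ if
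$$F(x,\varepsilon)=\nabla_xg(x,\varepsilon)^T\lambda,\qquad \lambda\perp g(x,\varepsilon).$$
The set of such $x$ is denoted by $SP(\varepsilon)$.

The smoothness required of a general perturbation is that of Assumptions 2.1 and 2.3 in [12], together with the derivative of $g$ that appears in the linearized problem there. Assumption 2.2 of [12] is not needed for our positive results, and it holds in all our counterexamples.

If the inequality constraints are concave in $x$, the equalities are affine, and MFCQ holds, then nearby stationary points are exactly the nearby solutions of the variational inequality. All perturbations that we construct add terms affine in $x$, so they preserve this convexity.

**Definition 2.2.** $SP$ is *directionally differentiable* if there is a neighborhood $X$ of $0$ such that, for each $\varepsilon_0$, the set $SP(t\varepsilon_0)\cap X$ is nonempty for small $t>0$ and lies within $o(t)$ of $t\,d(\varepsilon_0)$, for some vector $d(\varepsilon_0)$. It is *B-differentiable* if $SP(\varepsilon)\cap X$ is nonempty for small $\varepsilon$ and lies within $o(\|\varepsilon\|)$ of $d(\varepsilon)$, for some continuous, positively homogeneous map $d$.

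Let $A=\nabla g(0)$, with rows $A_i$, and let $G_i=\nabla^2g_i(0)$. Put
$$\Lambda=\{u\mid A^Tu=F(0),\ u_i\ge0\text{ for }i\notin E\},\qquad H(u)=\nabla F(0)-\sum_iu_iG_i,$$
$$J(u)=E\cup\{i\mid u_i>0\},\qquad T_J=\{z\mid A_Jz=0\},\qquad R_J=T_J^{\perp}.$$
The critical cone $\{z\mid F(0)^Tz=0,\ A_Ez=0,\ Az\ge0\}$ lies in $T_{J(u)}$ for every $u\in\Lambda$.

In dual form, MFCQ says that no $y\ne0$ has $A^Ty=0$ and $y_i\ge0$ for $i\notin E$. Equivalently, the nonempty set $\Lambda$ is a polytope. Call an index set $J$ *independent* if the rows of $A_J$ are linearly independent. Then $u\in\Lambda$ is a vertex exactly when $J(u)$ is independent. On the relative interior of an edge $e$, the set $J(u)$ is constant. We denote it by $J_e$ and write $T_e=T_{J_e}$.

**Definition 2.3.** Assume MFCQ. *Coherent orientation* (CO) holds if, for each vertex $u$, the matrices
$$M_J(u)=\begin{pmatrix}H(u)&-A_J^T\\ A_J&0\end{pmatrix},\qquad J\supseteq J(u),\ J\text{ independent},$$
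have nonzero determinants of one sign. The three *edge conditions* require, for every edge $e$, that:

- **(E1)** $H(u)$ is positive definite on $T_e$ for all $u$ in the relative interior of $e$;
- **(E2)** $H(u)$ is positive definite on $T_e$ for all $u\in e$;
- **(E3)** $T_e=\{0\}$.

Definiteness refers to the quadratic form, since $H(u)$ need not be symmetric. Clearly (E3) implies (E2), which implies (E1). All three are vacuous under SMFCQ. Each is a finite test: (E1), for example, means semidefiniteness at the endpoints and definiteness at the midpoint.

We use CO through the following *sign condition* on $u\in\Lambda$:
$$H(u)z=A^Tv,\quad z\in T_{J(u)},\quad v_iA_iz\le0\ \text{ for all }i\qquad\Longrightarrow\qquad z=0.\tag{SC}$$

**Lemma 2.1.** Under MFCQ, CO holds if and only if every vertex satisfies (SC).

**Proof.** We follow the Schur complement argument of Robinson [14]. Fix a vertex $u$. If $M_{J(u)}(u)$ is singular, a nonzero kernel vector has $z\ne0$, and both conditions fail. So assume that it is nonsingular.

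Suppose $(z,v)$ violates (SC), and put $B=J(u)\cup\operatorname{supp}v$. If $B$ is dependent, take $y\ne0$ supported on $B$ with $A^Ty=0$. This vector has a nonzero entry outside $J(u)$. Move $v$ along $y$ or $-y$ until the first of its nonzero entries outside $J(u)$ vanishes. The violation persists and $B$ shrinks. Hence it suffices to test (SC) for $v$ supported on an independent set $B\supseteq J(u)$.

Fix such a $B$, and let $N=B\setminus J(u)$. Each $v_N$ determines a unique $(z,v_{J(u)})$ with $H(u)z=A^Tv$ and $z\in T_{J(u)}$. By independence, $z=0$ exactly when $v_N=0$. Moreover, $A_Nz=Pv_N$, where $P$ is the Schur complement of $M_{J(u)}(u)$ in $M_B(u)$. The principal minors of $P$ are
$$\det M_J(u)/\det M_{J(u)}(u),\qquad J(u)\subseteq J\subseteq B.$$
By the theorem of Fiedler and Pták [3], these are all positive if and only if no $v_N\neq0$ has $v_i(Pv_N)_i\le0$ for all $i\in N$. ∎

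A *feasible direction* at $u\in\Lambda$ is a vector $\eta$ with $A^T\eta=0$ and $\eta_i\ge0$ for $i\notin J(u)$.

**Lemma 2.2.** Assume MFCQ, CO and (E1), and let $u\in\Lambda$.

(a) If $u$ is not a vertex, then $H(u)$ is positive definite on $T_{J(u)}$.

(b) The multiplier $u$ satisfies (SC). For each $K\supseteq J(u)$, there is a constant $L$ such that
$$\|z\|\le L\big(\|A_Kz\|+\operatorname{dist}(H(u)z,R_K)\big)\quad\text{for all }z.\tag{2.1}$$

(c) Suppose $r_\ell\downarrow0$ and $(\lambda^\ell-u)/r_\ell\to\eta$, a nonzero feasible direction. Put $T=T_{J(u)\cup\operatorname{supp}\eta}$. Then for some $c>0$ and all large $\ell$,
$$z^TH(\lambda^\ell)z\ge c\,r_\ell\|z\|^2\quad\text{for }z\in T.$$
If (E2) holds, then $H(u)$ is positive definite on $T$.

**Proof.** (a) Consider the face having $u$ in its relative interior. Each of its edges has $T_e\supseteq T_{J(u)}$. For nonzero $z\in T_{J(u)}$, the affine function $u'\mapsto z^TH(u')z$ is therefore nonnegative at the vertices of the face and positive somewhere on it. It is thus positive at $u$.

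(b) Lemma 2.1 covers vertices. At other multipliers, the premises of (SC) give $z^TH(u)z=v^TAz\le0$, and (a) applies. The right side of (2.1) is a seminorm, and (SC) makes it a norm.

(c) Choose $\theta_0>0$ with $u+2\theta_0\eta\in\Lambda$. By (a), $H(u+\theta\eta)$ is positive definite on $T$ for $0<\theta\le\theta_0$. Hence $H(u)$ is positive semidefinite there. The estimate follows from
$$H(\lambda^\ell)=(1-r_\ell/\theta_0)H(u)+(r_\ell/\theta_0)H(u+\theta_0\eta)+o(r_\ell).$$
The smallest face containing $u+\theta_0\eta$ also contains $u$. Under (E2), $H$ is positive definite on $T$ at every vertex of that face, and hence at $u$. ∎

Given a perturbation and a direction $\varepsilon_0$, let $f$, $b$ and $\Gamma$ be the derivatives of $F$, $g$ and $\nabla_xg$ at $(0,0)$ in the direction $(0,\varepsilon_0)$. The linearized system of [12], with the multiplier also treated as an unknown, is
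$$\begin{gathered}H(u)z+f-\Gamma^Tu=A^T\mu,\qquad u\in\Lambda,\qquad u\perp Az+b,\\ \mu_i\ge0\ \text{ and }\ \mu_i(Az+b)_i=0\quad\text{for }i\notin J(u).\end{gathered}\tag{2.2}$$
Let $\Lambda_b$ be the face of $\Lambda$ on which $b^Tu$ is least. For a solution of (2.2) and any $u'\in\Lambda$, we have $0\le u'^T(Az+b)=F(0)^Tz+b^Tu'$, with equality at $u$. Hence
$$\Lambda_b=\{u'\in\Lambda\mid u'\perp Az+b\}.\tag{2.3}$$

**Theorem 2.1.** Assume MFCQ, CO and (E1), and consider any perturbation.

(a) Suppose $(x^\ell,\lambda^\ell)$ is stationary at $\varepsilon^\ell$, $t_\ell\downarrow0$, and $(x^\ell,\varepsilon^\ell)/t_\ell\to(z,\varepsilon_0)$. Then $\lambda^\ell$ is bounded, and each limit point $u$ satisfies (2.2) with this $z$ and some $\mu$.

(b) Two solutions of (2.2) with the same $u$ have the same $z$.

(c) There are a ball $X$ about $0$ and a constant $L$ such that, for small $\varepsilon$, the set $SP(\varepsilon)\cap X$ is nonempty and its points satisfy $\|x\|\le L\|\varepsilon\|$.

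**Proof.** (a) If the multipliers were unbounded, a normalized limit would violate MFCQ. Pass to a subsequence on which $\lambda^\ell\to u$ and the binding set is a fixed $K\supseteq J(u)$. Differentiability gives
$$A^T(\lambda^\ell-u)/t_\ell\to H(u)z+f-\Gamma^Tu,\qquad g(x^\ell,\varepsilon^\ell)/t_\ell\to Az+b.$$
In particular, $(Az+b)_K=0$. The vectors $\lambda^\ell-u$ are supported on $K$ and nonnegative outside $J(u)$. These requirements define a polyhedral cone, whose image under $A^T$ is closed. This gives (2.2), with $\mu$ supported on $K$.

(b) Apply (SC) to the difference of the two solutions.

(c) If the estimate fails, there are nonzero stationary points $x^\ell\to0$ with $\varepsilon^\ell=o(\|x^\ell\|)$. Part (a), with $t_\ell=\|x^\ell\|$, gives a solution of (2.2) with $\varepsilon_0=0$ and $\|z\|=1$. Since $(0,u,0)$ is another solution, this contradicts (b).

For existence we use the degree of Kojima's map [6]. Put $\lambda_i(y)=y_i$ for $i\in E$, and $\lambda_i(y)=\max(y_i,0)$ otherwise. Stationary pairs correspond to zeros of
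$$\Phi_\varepsilon(x,y)=\big(F(x,\varepsilon)-\nabla_xg(x,\varepsilon)^T\lambda(y),\ \ g(x,\varepsilon)+y-\lambda(y)\big).$$
The zeros of $\Phi_0$ with $x\in X$ form the compact set $\{0\}\times\Lambda$. On a small bounded neighborhood of this set, $\Phi_\varepsilon$ has the same degree as $\Phi_0$ for small $\varepsilon$. It suffices to show, using one convenient perturbation, that this degree is nonzero.

Fix a vertex $u$. Replace $g$ by $g+tb$, where $b_i=0$ on $J(u)$ and $b_i=1$ elsewhere. Then $\Lambda_b=\{u\}$, and $(0,u,0)$ solves (2.2). By (a), (b) and (2.3), nearby stationary pairs satisfy $x=o(t)$ and $\lambda\to u$ as $t\downarrow0$. The constraints outside $J=J(u)$ are therefore slack, and
$$F(x)=\nabla g_J(x)^T\lambda_J,\qquad g_J(x)=0.$$
The Jacobian of this system at $(0,u_J)$ is the nonsingular matrix $M_J(u)$. So for small $t>0$, the only nearby zero of $\Phi_t$ is $(0,u-tb)$. There $\Phi_t$ is smooth, and its Jacobian is block triangular with blocks $M_J(u)$ and an identity matrix. The degree is $\pm1$. ∎

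Whenever these hypotheses hold, stationary points will be understood to lie in this ball $X$.

## 3. Differentiability of the perturbed stationary set

### Twice Differentiable Perturbations

We begin with an interpolation lemma that produces two stationary points with different velocities. For a vector $z$, let $G[z]\in\mathbb R^m$ have entries $\frac12z^TG_iz$.

**Lemma 3.1.** Let $\|z\|=1$ and $u,u'\in\Lambda$. Suppose that a matrix $\Gamma$, vectors $\mu,\mu'$, and polynomial curves $\sigma,\sigma'$ vanishing at $0$ satisfy

(i) $u+t\mu\perp\sigma(t)$ and $u'+t\mu'\perp\sigma'(t)$ for small $t>0$;

(ii) $\sigma'(t)-\sigma(t)=tAz+t^2(G[z]+\Gamma z)$;

(iii) $H(u')z-\Gamma^T(u'-u)=A^T(\mu'-\mu)$.

Then some $C^\infty$ perturbation with a scalar parameter has both $0$ and $tz$ in $SP(t)$ for all small $t>0$.

**Proof.** Define
$$g(x,t)=g(x)+\sigma(t)+t\Gamma x+\rho(t)z^Tx,\qquad t\rho(t)=\sigma'(t)-\sigma(t)-g(tz)-t^2\Gamma z.$$
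By (ii), $\rho$ is smooth and $\rho(t)=O(t^2)$. Also $g(0,t)=\sigma(t)$ and $g(tz,t)=\sigma'(t)$. Next define $F(x,t)=F(x)+\phi(t)+\psi(t)z^Tx$, where
$$\begin{aligned}\phi(t)&=\nabla_xg(0,t)^T(u+t\mu)-F(0),\\ t\psi(t)&=\nabla_xg(tz,t)^T(u'+t\mu')-F(tz)-\phi(t).\end{aligned}$$
Both right sides vanish at $t=0$. The derivative of the second at $0$ is
$$A^T(\mu'-\mu)+\Gamma^T(u'-u)-H(u')z,$$
which is zero by (iii). Thus $\phi$ and $\psi$ are smooth and vanish at $0$. By construction and (i), the pairs $(0,u+t\mu)$ and $(tz,u'+t\mu')$ are stationary. ∎

For a $C^2$ perturbation and a fixed direction $\varepsilon_0$, write
$$g(tz,t\varepsilon_0)=t(Az+b)+t^2q(z)+o(t^2),\qquad q(z)=G[z]+\Gamma z+a.$$
As in Shapiro's analysis of nonlinear programs [16], the second-order term selects among the multipliers in $\Lambda_b$:
$$u\ \text{ minimizes }\ u'\mapsto u'^Tq(z)\ \text{ on }\Lambda_b.\tag{3.1}$$

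**Theorem 3.1.** The following statements are equivalent.

(a) $SP$ is directionally differentiable for every $C^\infty$ perturbation with a scalar parameter.

(b) $SP$ is directionally differentiable for every $C^2$ perturbation.

(c) MFCQ, CO and (E1) hold.

In this case, $d(\varepsilon_0)$ is the unique $z$ for which (2.2) and (3.1) have a solution $(u,\mu)$.

**Proof.** Clearly (b) implies (a).

*(c) implies (b).* Take stationary pairs at $t\varepsilon_0$, along a sequence $t\downarrow0$, with $x/t\to z$ and $\lambda\to u$. Theorem 2.1 gives (2.2).

Let $u'\in\Lambda_b$. The constraints in $J(u)$ are eventually binding, so $(u'-u)^Tg(x,t\varepsilon_0)\ge0$. Also $(u'-u)^T(Ax+tb)=0$. Dividing by $t^2$ and passing to the limit gives (3.1).

By Theorem 2.1(c), it remains to show that (2.2) and (3.1) determine $z$. Let $(z,u,\mu)$ and $(z',u',\mu')$ be two solutions. Denote differences by $\Delta$ and midpoints by a bar. If $u=u'$, Theorem 2.1(b) applies. Otherwise, $\bar u\in\Lambda_b$ is not a vertex. By (2.3), $\Delta z\in T_{J(\bar u)}$. Outside $J(\bar u)$, complementarity gives $\Delta\mu_iA_i\Delta z\le0$.

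The first equation of (2.2) can be written as $\nabla F(0)z+f-\nabla q(z)^Tu=A^T\mu$. Subtracting its two instances gives
$$H(\bar u)\Delta z-\nabla q(\bar z)^T\Delta u=A^T\Delta\mu.$$
Since $q$ is quadratic, $\nabla q(\bar z)\Delta z=q(z)-q(z')$. Using (3.1) for both solutions, we obtain
$$\Delta z^TH(\bar u)\Delta z=\Delta u^T\big(q(z)-q(z')\big)+\Delta\mu^TA\Delta z\le0.$$
Lemma 2.2(a) now gives $\Delta z=0$.

*(a) implies (c).* Suppose first that MFCQ fails, and let $y$ be a vector violating its dual form. Every point feasible for $g(x)-ty$ satisfies
$$t\|y\|^2\le y^Tg(x)=O(\|x\|^2).$$
No such point is $O(t)$, so (a) fails. We may therefore assume MFCQ.

Suppose next that CO fails. By Lemma 2.1, some vertex $u$ violates (SC), with a pair $(z,v)$ that we scale so that $\|z\|=1$. Using positive and negative parts, take
$$u'=u,\quad\Gamma=-G[z]z^T,\quad\mu=v^-,\quad\mu'=v^+,\quad\sigma=t(Az)^-,\quad\sigma'=t(Az)^+.$$
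These data satisfy Lemma 3.1, so (a) fails.

Finally, suppose that (E1) fails on an edge $e$. For some unit vector $z\in T_e$, the affine function $u\mapsto z^TH(u)z$ is nonpositive at an interior point of $e$. We choose distinct $u,u'\in e$ and an index $j$ as follows, writing $\delta=u'-u$ and $\kappa=z^TH(\bar u)z$.

- If the function vanishes at an interior point, choose $u,u'$ with that midpoint, and choose any $j$ with $\delta_j\ne0$. Then $\kappa=0$.
- Otherwise it is negative throughout the interior. Let $u,u'$ be the endpoints. Since $u'$ is a vertex, some $j\notin E$ has $u'_j=0<u_j$. Then $\kappa/\delta_j>0$.

Let $\mathbf 1_j$ be the $j$th coordinate vector, and put
$$\Gamma_0=-G[z]z^T,\qquad w=H(u')z-\Gamma_0^T\delta,\qquad \Gamma=\Gamma_0+\mathbf 1_jw^T/\delta_j.$$
Then $\Gamma^T\delta=H(u')z$ and $w^Tz=\kappa$. Take $\mu=\mu'=0$ and
$$\sigma=t(Az)^-,\qquad \sigma'=t(Az)^++t^2(\kappa/\delta_j)\mathbf 1_j.$$
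Since $Az$ vanishes on $J_e$, the hypotheses of Lemma 3.1 hold in both cases. Again (a) fails. ∎

### The Size of the Error

Conditions (E1) and (E2) differ only at the endpoints of the edges. That difference determines the accuracy of the first-order approximation.

**Theorem 3.2.** Assume MFCQ, CO and (E1).

(a) For every $C^3$ perturbation and every $\varepsilon_0$,
$$\sup_{x\in SP(t\varepsilon_0)\cap X}\|x-t\,d(\varepsilon_0)\|=O(t^{3/2}).$$

(b) If (E2) holds, this bound improves to $O(t^2)$.

(c) If (E2) fails, there are a constant $c>0$ and a scalar perturbation, adding only polynomials to $g$, such that $\|x-t\,d(1)\|\ge c\,t^{3/2}$ for all small $t>0$ and all $x\in SP(t)\cap X$.

**Proof.** Write $d=d(\varepsilon_0)$. Consider stationary pairs $(x,\lambda)$ along a sequence $t\downarrow0$, and put $z=x/t$. Thus $z\to d$. A failure of (a) or (b) would give such a sequence with $\|z-d\|/t\to\infty$, so assume this. Pass to a subsequence with $\lambda\to u$ and a fixed binding set $K\supseteq J(u)$.

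Since $(Ad+b)_K=0$, Taylor's formula gives
$$A_K(z-d)+t\,q_K(z)=O(t^2).$$
The range of $A_K$ is closed, so $q_K(d)=-A_Ky$ for some $y$. Set $p=z-d-ty$ and $Q=\nabla q((z+d)/2)$. Then $\|p\|/t\to\infty$, and
$$(A+tQ)_K\,p=O(t^2),\qquad \operatorname{dist}(p,T_K)=O(t\|p\|).\tag{3.2}$$
Stationarity gives
$$A^T(\lambda-u)/t=H(\lambda)z+f-\Gamma^T\lambda+O(t).\tag{3.3}$$

Let $U$ be the affine space of vectors $u'$ supported on $K$ for which
$$A^Tu'=F(0),\qquad H(u')d+f-\Gamma^Tu'\in R_K.$$
It contains $u$. Let $u'\in U$ be bounded, possibly depending on $t$. Write $H(u')d+f-\Gamma^Tu'=A^T\mu'$, with $\mu'$ bounded and supported on $K$. Put $\nu=\lambda-u'-t\mu'$ and $\bar\lambda=(\lambda+u')/2$. Subtraction from (3.3) yields
$$H(\bar\lambda)p=(A+tQ)^T\nu/t+O(t).\tag{3.4}$$
Since $\nu$ is supported on $K$, (3.2) gives
$$p^TH(\bar\lambda)p=O\big(t\|\nu\|+t\|p\|\big).\tag{3.5}$$

(a) Take $u'=u$, and let $r=\|\lambda-u\|$. Apply (2.1) to $p$, using (3.2) and (3.4). This gives $\|p\|\le o(\|p\|)+O(r+t)$. Hence $\|p\|=O(r)$ and $r/t\to\infty$.

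Because $A^T(\lambda-u)=O(t)$, a subsequence of $(\bar\lambda-u)/r$ converges to a nonzero feasible direction $\eta$ supported on $K$. Lemma 2.2(c), (3.2) and (3.5) give
$$(cr-O(t))\|p\|^2\le O(tr).$$
Thus $\|p\|^2=O(t)$ along a subsequence. This rules out any sequence with $\|z-d\|/\sqrt t\to\infty$, and proves (a).

(b) The direction $\eta$ just found and Lemma 2.2(c) show that, under (E2), $H(u)$ is positive definite on $T_K$. Now let $u'$ be the point of $U$ nearest to $\lambda$. By (3.3), $\lambda$ satisfies the linear equations defining $U$ with error $O(\|p\|+t)$. Therefore $\|\nu\|=O(\|p\|)$ and $\bar\lambda\to u$. By (3.2) and (3.5), $\|p\|^2=O(t\|p\|)$. This contradicts $\|p\|/t\to\infty$.

(c) There are an edge $e=[u,u']$ and a unit vector $z\in T_e$ with $z^TH(u)z=0$. Put $w=H(u)z$ and $\delta=u'-u$. Then $w^Tz=0$, and (2.1) gives $w\notin R_{J_e}$. The set $J_e\setminus J(u)$ is nonempty, and $\delta$ is positive on it. Choose $j$ in this set. Perturb the constraints by
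$$g_j(x,t)=g_j(x)+t\,w^Tx-t^3,\qquad g_i(x,t)=g_i(x)+t\quad(i\notin J_e),$$
leaving the remaining data unchanged. Here $q(0)=0$, and $(0,u,0)$ solves (2.2) and (3.1). Thus $d(1)=0$.

Suppose that stationary pairs satisfy $x=o(t^{3/2})$ along a sequence. The constraints outside $J_e$ are then slack. With $\theta=\lambda_j$, stationarity reads
$$H(\lambda)x-t\theta w=A^T(\lambda-u)+O(\|x\|^2).\tag{3.6}$$
Since $w\notin R_{J_e}$, we get $\theta=O(\|x\|/t)=o(t^{1/2})$.

Because $e$ is an edge, the only linear dependence among the rows of $A_{J_e}$ is $\delta$, up to scale. So $J_e\setminus\{j\}$ is independent, and (3.6) gives $\lambda-u=o(t^{1/2})$. Along a subsequence, the binding set is therefore a fixed $K$ with $J(u)\subseteq K\subseteq J_e$.

The binding constraints give $A_K(x-t\theta z)=o(t^2)$, and (3.6) gives
$$\operatorname{dist}\big(H(u)(x-t\theta z),R_K\big)=o(t^2).$$
By (2.1), $x-t\theta z=o(t^2)$. Hence $w^Tx=o(t^2)$. Since $g(x,t)$ vanishes on $J(u)$ and $\delta$ is nonnegative elsewhere,
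$$0\le\delta^Tg(x,t)=O(\|x\|^2)+\delta_j(t\,w^Tx-t^3)=-\delta_jt^3+o(t^3).$$
This is a contradiction. ∎

**Example 3.1.** The case in Theorem 3.2(c) occurs for monotone problems on convex sets. Let $F(x)=(x_2,-x_1,1)$, with constraints
$$x_3\ge0,\qquad x_3-\tfrac12(x_1^2+x_2^2)-tx_1-t^3\ge0.$$
At $t=0$, the multipliers are $(1-\theta,\theta)$ for $0\le\theta\le1$. On $T_e=\{z_3=0\}$, the matrix $H$ is
$$\begin{pmatrix}\theta&1\\-1&\theta\end{pmatrix}.$$
Thus MFCQ, CO and (E1) hold, and every $C^2$ perturbation is directionally differentiable. Constant rank fails, and at $\theta=0$ the quadratic form vanishes on the whole critical cone.

For the displayed perturbation, stationarity gives $(x_1,x_2)=-t(\theta^2,\theta)/(1+\theta^2)$. For $0<t<1/4$, complementarity forces $\theta^2/(1+\theta^2)=2t$. The solution is
$$x(t)=\big(-2t^2,\ -t^{3/2}\sqrt{2-4t},\ 0\big).$$

Even when the stationary points are at distance $t^{3/2}$ from their linear approximation, they are much closer to one another.

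**Theorem 3.3.** Assume MFCQ, CO and (E1). For every $C^3$ perturbation, the diameter of $SP(\varepsilon)\cap X$ is $O(\|\varepsilon\|^2)$.

**Proof.** Suppose not. Along a sequence with $t=\|\varepsilon\|\to0$, there are stationary pairs $(x,\lambda)$ and $(x',\lambda')$ for which $s=\|x-x'\|$ satisfies $s/t^2\to\infty$. We pass to subsequences freely. Put
$$z=(x-x')/s,\qquad v=(\lambda-\lambda')/s,\qquad \bar\lambda=(\lambda+\lambda')/2.$$
Integration along the segment joining the two pairs gives matrices $\bar A=A+O(t)$ and $\bar H=H(\bar\lambda)+O(t)$ with
$$g(x,\varepsilon)-g(x',\varepsilon)=s\bar Az,\qquad \bar Hz=\bar A^Tv.$$
The numbers $v_i\bar A_iz$ are nonpositive, and their sum $z^T\bar Hz$ is bounded. Hence each is bounded.

If $i\in E$, or if both $\lambda_i$ and $\lambda_i'$ are positive, then $\bar A_iz=0$. Otherwise, $|v_i|=2\bar\lambda_i/s$. Therefore
$$z^T\bar Hz\le0,\qquad \bar A_Ez=0,\qquad \bar\lambda_i|\bar A_iz|=O(s)\quad(i\notin E).\tag{3.7}$$

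Let $z\to z^*$ and $\bar\lambda\to u$. Then $z^*\in T_{J(u)}$ and $z^{*T}H(u)z^*\le0$. By Lemma 2.2(a), $u$ is a vertex. Consequently, both $\lambda$ and $\lambda'$ tend to $u$.

We may assume that each $v_i$ has a fixed sign, possibly zero. If $t\|v\|\to0$ along a subsequence, then $A^Tv\to H(u)z^*$. Closedness of polyhedral cones gives $H(u)z^*=A^Tv^*$, where each $v_i^*$ is zero or has the sign of $v_i$. Then $v_i^*A_iz^*\le0$, contrary to (SC). So $t\|v\|$ is bounded away from zero.

Put $r=\|\lambda-u\|+\|\lambda'-u\|\ge s\|v\|$. We have shown that $s/r=O(t)$, and hence $r/t\to\infty$. The limits of $(\lambda-u)/r$ and $(\lambda'-u)/r$ are feasible directions, not both zero. Since $u$ is a vertex, their average $\eta$ is nonzero.

For $i\notin E$ in $J(u)\cup\operatorname{supp}\eta$, the ratio $\bar\lambda_i/r$ is bounded away from zero. By (3.7), $z$ is within $O(t)$ of $T_{J(u)\cup\operatorname{supp}\eta}$. Lemma 2.2(c) now gives $z^T\bar Hz\ge cr-O(t)>0$, contradicting (3.7). ∎

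**Example 3.2.** The exponent in Theorem 3.3 is sharp. Let
$$F(x,t)=(x_1+2x_2-3t,\ x_2-t,\ x_3+t),$$
with constraints $x\ge0$ and $x_3+t(2t-x_1-x_2)\ge0$. At $t=0$, the only multiplier is zero. The determinants in CO are principal minors of a unit triangular matrix, so they all equal one. The form $z^THz=(z_1+z_2)^2+z_3^2$ is positive on the nonzero critical vectors, although the strong second order condition fails.

For $0<t<1$ and $0\le\theta\le t$, the point $(t+t\theta,\ t-t\theta,\ 0)$ is a solution, with multiplier $(0,0,t-\theta,\theta)$. The solution set thus contains a segment of length $\sqrt2\,t^2$. In particular, differentiability under every perturbation does not imply uniqueness, even for polynomial data.

### Perturbations with First-Order Smoothness

Condition (3.1) uses a second derivative of $g$ with respect to $\varepsilon$, which the assumptions of [12] do not provide. The next theorem gives the exact condition when that derivative is unavailable.

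**Theorem 3.4.** The following statements are equivalent.

(a) $SP$ is directionally differentiable for every perturbation.

(b) $SP$ is B-differentiable for every $C^\infty$ perturbation with two parameters.

(c) For every perturbation, $SP$ is B-differentiable, with a piecewise linear and globally Lipschitz derivative.

(d) MFCQ, CO and (E3) hold.

If (d) fails, then (a) fails for a scalar perturbation in which $F$ and $\nabla_xg$ are $C^\infty$ and $g$ has Lipschitz first derivatives.

**Proof.** Clearly (c) implies (a) and (b).

*(d) implies (c).* By Theorem 2.1, system (2.2) is solvable for every $\varepsilon_0$. If $\Lambda_b$ contains an edge $e$, then (2.3) gives $A_{J_e}z=-b_{J_e}$, which determines $z$ by (E3). Otherwise, $\Lambda_b$ is a single vertex $u$, and Theorem 2.1(b) determines $z$. Denote this vector by $d(\varepsilon_0)$. The map $d$ is positively homogeneous.

By Theorem 2.1, $x^\ell/t_\ell\to d(\varepsilon_0)$ whenever $t_\ell\downarrow0$, $\varepsilon^\ell/t_\ell\to\varepsilon_0$, and $x^\ell\in SP(\varepsilon^\ell)\cap X$. Given directions $\varepsilon_0^\ell\to\varepsilon_0$, choose $t_\ell\downarrow0$ and stationary points $x^\ell$ at $t_\ell\varepsilon_0^\ell$ with $\|x^\ell/t_\ell-d(\varepsilon_0^\ell)\|<1/\ell$. It follows that $d$ is continuous. Compactness of the unit sphere then gives B-differentiability.

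In the edge case, $d(\varepsilon_0)$ is given by a linear map of $\varepsilon_0$ depending only on $e$. In the vertex case, let $K=\{i\mid(Az+b)_i=0\}$. The relations
$$A_Kz=-b_K,\qquad H(u)z+f-\Gamma^Tu\in R_K$$
determine $z$ by (2.1), through a linear map depending only on $(u,K)$. Thus $d$ is a continuous selection of finitely many linear maps, and so is piecewise linear and globally Lipschitz.

*Each of (a) and (b) implies (d).* If MFCQ, CO or (E1) fails, Theorem 3.1 supplies a $C^\infty$ counterexample to both. Assume therefore that these conditions hold, but that some edge $e=[u,u']$ has a nonzero $z\in T_e$.

Choose $\Gamma$ with $\Gamma^T(u'-u)=H(u')z$. Put $a=-G[z]-\Gamma z$. Let $b_i=0$ on $J_e$ and $b_i=1+|A_iz|$ elsewhere, so that $\Lambda_b=e$. Consider the two-parameter perturbation
$$F(x)+t\,\Gamma^Tu,\qquad g(x)+tb+t\Gamma x+\tau a.$$
On the curve $\tau=0$, we have $q(0)=0$, and $(0,u,0)$ solves (2.2) and (3.1). On the curve $\tau=t^2$, we have $q(z)=0$, and $(z,u',0)$ solves them. By Theorem 3.1, the stationary points are $o(t)$ on the first curve and $tz+o(t)$ on the second. The curves have the same tangent, so (b) fails.

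Finally, take $\tau=t^2\sin^2(\log|t|)$, with $\tau(0)=0$. This function has a Lipschitz derivative, and its graph meets both curves at arbitrarily small positive $t$. Hence (a) fails. ∎

Since the critical cone lies in every $T_e$, we obtain an answer to the question in [12].

**Corollary 3.1.** Suppose that the critical cone is not $\{0\}$. Then $SP$ is directionally differentiable for every perturbation in Definition 2.1 if and only if the multiplier is unique and CO holds.

## 4. Consequences for optimization problems

Suppose now that $F$ is the gradient of an objective function, and allow only perturbations in which $F(\cdot,\varepsilon)$ remains a gradient. The theorems of Section 3 remain valid. Only Lemma 3.1 needs a change: replace the matrix $\psi z^T$ by the symmetric matrix
$$\psi z^T+z\psi^T-(\psi^Tz)zz^T,$$
which also maps $z$ to $\psi$.

Symmetry closes the gap between the first two edge conditions. It also shows that the classical sufficient condition of [2, 13, 16] is necessary at a local minimum, when differentiability is required of the whole stationary set.

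**Corollary 4.1.** For an optimization problem, MFCQ, CO and (E1) imply (E2). Suppose in addition that $0$ is a local minimum, or that its multiplier is not unique. Then $SP$ is directionally differentiable for every $C^2$ perturbation of the objective and constraints if and only if MFCQ holds and $H(u)$ is positive definite on $T_{J(u)}$ for every $u\in\Lambda$.

**Proof.** Assume MFCQ, CO and (E1). Suppose $H(u)$ is positive semidefinite on $T_K$, where $K\supseteq J(u)$. If $z\in T_K$ and $z^TH(u)z=0$, symmetry gives $H(u)z\in R_K$, and (2.1) gives $z=0$. Thus semidefiniteness on $T_K$ implies definiteness. Applied at the endpoints of an edge, this proves (E2).

Now assume one of the two additional hypotheses, and let $u$ be a vertex. Then $H(u)$ is positive definite on $\ker A$. If the multiplier is not unique, this follows from (E2). Otherwise, $0$ is a local minimum with a unique multiplier, so $H(u)$ is positive semidefinite on the critical cone (Kyparisis [7]), and the preceding paragraph applies.

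Extend $J(u)$ to a maximal independent set $B$, so that $T_B=\ker A$. Let $z(v_N)$ and $P$ be as in the proof of Lemma 2.1. We have
$$z(v_N)^TH(u)z(v_N')=v_N^TPv_N'.$$
Hence $P$ is symmetric. Its principal minors are positive, so it is positive definite. The vectors $z(v_N)$ form a complement of $T_B$ in $T_{J(u)}$, and they are $H(u)$-orthogonal to $T_B$. Thus $H(u)$ is positive definite on $T_{J(u)}$. Lemma 2.2(a) covers the multipliers that are not vertices.

Conversely, definiteness on every $T_{J(u)}$ implies (SC) and (E1). Theorem 3.1 completes the proof in both directions. ∎

The $t^{3/2}$ error of Theorem 3.2(c) therefore requires a nonsymmetric Jacobian.
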